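# The Worst-Case Cost of Small Memory in Optimization Under a Black-Box Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with an additional constraint $\varphi(g(x))\le 1$, where $g$ has $m$ convex components and the increasing function $\varphi$ is available only through its values. The problem is discretized on a grid of side $R$, and its difficulty is measured by the size $N$ of a polyblock certificate. Let $m$ be fixed, $N\to\infty$ and $\log R=N^{o(1)}$. With $N^{1+o(1)}$ bits of memory, $N^{1+o(1)}$ evaluations suffice. We prove that, for an absolute constant $\kappa>0$ and every sufficiently large $m$, any randomized method with $N^{\kappa}$ bits needs $N^{\kappa m}$ evaluations in the worst case, even if the convex part is linear and known. The exponent has the right order, since a restart algorithm with memory polylogarithmic in $R$ uses $N^{m+o(1)}$ evaluations. With $N^s$ bits, for any fixed $s<1$, the exponent still grows at least logarithmically in $m$. No complexity assumption is used.

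**Key words:** Monotonic constraint; Polyblock outer approximation; Restart; Memory–query tradeoff; High-dimensional expander

## 1. Introduction

Outer approximation methods keep a record of what they have learned about the feasible set. In global optimization this record grows quickly, and storage is often exhausted before time is. One would like to know whether this is a defect of the existing algorithms or a feature of the problems.

We examine the question for the problem

$$\max\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\}. \tag{Q}$$

Here $D$ is compact and convex, $g:D\to\mathbb R^m_{++}$ has continuous convex components, and $\varphi$ is lower semi-continuous and increasing on $\mathbb R^m_+$, with $\varphi(0)<1$. Tuy and Luc [15], building on [12] (see also [14]), reduce (Q) to a monotonic problem in $\mathbb R^m$. They enclose its feasible set in a shrinking *polyblock*, a finite union of boxes $[0,v]$. When the vertex list becomes too long, they discard it and restart. They report that many of their problems with $m=10$ were solved only thanks to this device, but their convergence theorem concerns the algorithm without restarts. The size of the vertex list is still regarded as the main limitation of the method [11].

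A scan of a grid needs almost no memory. The purpose of polyblocks is to do better on problems for which a moderate number of cuts is enough. We therefore measure a problem by the number $N$ of cuts and vertices in a *certificate*, that is, an outer approximation whose best vertices are feasible. Suppose that (Q) is discretized on a grid of side $R$, that $m$ is fixed, and that $N\to\infty$ with $\log R=N^{o(1)}$. Our results are the following.

1. For an absolute constant $\kappa>0$ and all sufficiently large $m$, every method with $N^\kappa$ bits of memory needs $N^{\kappa m}$ evaluations of $\varphi$ in the worst case (Theorem 1). This is the main result.
2. With $N^s$ bits, $0<s<1$, and $m\ge 2^{P+1}+1$, the worst case still requires $N^{1+(1-s)(P-1)/3-o(1)}$ evaluations (Theorem 2).
3. For $1\le L\le N$, a restart algorithm with $LN^{o(1)}$ bits uses $N^{1+o(1)}(N/L)^{m-1}$ evaluations and convex programs (Theorem 3).

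Thus, when a certificate fits in memory, $m$ affects only logarithmic factors. When memory is a small power of $N$, the number of evaluations is $N^{\Theta(m)}$. The lower bounds apply to all randomized methods that access $\varphi$ through its values, with unlimited computation between evaluations.

Memory–query tradeoffs have been studied extensively for convex problems [2, 8, 9, 17]. There the dimension must grow, because in fixed dimension cutting plane methods are economical in both resources. Time–space lower bounds for query problems with short outputs appear in [6]. We know of no earlier bound for global optimization in which lack of memory raises the exponent of $N$ from one to a multiple of the dimension.

Several of our tools are borrowed. Cutting a computation into blocks and taking a union bound over memory states is due to Borodin and Cook [3]. Recursive forms of this argument occur in [5] and in [2], which is the closest earlier work in optimization. Random labels that force a prescribed order of queries are used in [4]. The search for a codeword whose symbols all pass random filters occurs in [16]. Our closure operation is of the kind used for sparse random graphs in [13], and the dyadic boxes of Theorem 3 follow [1].

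The main new step is to force a method to satisfy order $m$ conditions simultaneously, although a small certificate lets us check only a bounded number at a time. For this we place the checks on a two-dimensional expander and count cyclic triangles, in the spirit of the local spectral arguments of [18].

Section 2 fixes the model and reduces the lower bounds to a search among boxes. Sections 3 and 4 develop the properties of the hard problems, and Section 5 proves the lower bounds. The restart algorithm is given in Section 6. Section 7 discusses the scope of the results.

## 2. Preliminary Transformations

Constants in $O(\cdot)$ may depend on $m$ unless stated otherwise. Let $R\ge2$ be a power of two. After rescaling, and adding a constant to the objective if necessary, assume that $g(D)\subset(0,R]^m$ and that the objective lies between $1$ and $R$ on $D$. Put $\Lambda=\{1,\dots,R\}^m$ and

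$$f(y)=\big\lfloor \max\{\langle c,x\rangle\mid x\in D,\ g(x)\le y\}\big\rfloor ,$$

with $f(y)=0$ if this convex program is infeasible. The function $f$ is increasing, and the grid version of the reduced problem of [15] is

$$f^*=\max\{f(y)\mid y\in\Lambda,\ \varphi(y)\le1\}. \tag{DQ}$$

We call $y$ *feasible* if $\varphi(y)\le 1$, and we assume $f^*\ge1$. A solution of (DQ) yields a feasible point of (Q) whose value exceeds $\langle c,x'\rangle-1$ for every $x'\in D$ with $\varphi(g(x')+\mathbf 1)\le1$. So $1/R$ plays the role of the tolerance.

A *certificate of size* $|Z|+|V|$ is a pair of sets $Z,V\subset\Lambda$ such that

- every $z\in Z$ is infeasible;
- every $y\in\Lambda$ satisfies $y\ge z$ for some $z\in Z$ or $y\le v$ for some $v\in V$;
- all maximizers of $f$ over $V$ are feasible.

Then $\max_V f=f^*$. In other words, the cuts $Z$ justify a polyblock with vertex set $V$ at which outer approximation stops, however ties are broken.

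An *$S$-bit method* proceeds in steps. In each step it either evaluates $\varphi$ at a point of $\mathbb R^m_+$, or returns a point $x$ and stops. Its action is an arbitrary function of the step number, a memory of $S$ bits, and a random seed independent of $\varphi$. The new memory is an arbitrary function of the same data and the value received. The data $D,g,c$ are known to the method, so convex programs cost it nothing.

Our hard problems have the following form. Let $2k+1\le m$, and let $\mathcal B$ be a family of boxes in $\{1,\dots,R\}^k$, called *obstacles*. From now on, intervals and boxes consist of integer points. For $y\in\Lambda$ put

$$X(y)=\prod_{i=1}^k\,[\,y_i,\ R+1-y_{k+i}\,].$$

Let $\psi(y)=2$ if $y_m\ge2$ and $X(y)$ is either empty or contained in an obstacle. Let $\psi(y)=1$ otherwise. Since $X(y)$ shrinks as $y$ grows, $\psi$ is increasing. Define $\varphi(y)=\psi(\min\{\lceil y\rceil,R\mathbf 1\})$ for $y>0$, with operations taken coordinatewise, and $\varphi(y)=0$ if some coordinate vanishes. This function is increasing and lower semi-continuous. Consider

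$$\max\{x_0\mid 1\le x_0\le R,\ \ \tfrac34\le x_i\le R-\tfrac14\ (1\le i\le k),\ \ \varphi(g(x))\le1\}, \tag{1}$$

where

$$g(x)=(x_1,\dots,x_k,\ R+\tfrac12-x_1,\dots,R+\tfrac12-x_k,\ 1,\dots,1,\ x_0).$$

PROPOSITION 1. *Suppose that exactly one point $s^*\in\{1,\dots,R\}^k$ lies in no obstacle. Then (1) has optimal value $f^*=R$, every feasible $x$ with $x_0>1$ satisfies $\lceil x_i\rceil=s_i^*$ for $1\le i\le k$, and there is a certificate of size at most $6k(|\mathcal B|+1)$.*

*Proof.* For $y=\lceil g(x)\rceil$ we have $y_i+y_{k+i}\ge R+1$. So $X(y)$ is empty or is the single point $(\lceil x_1\rceil,\dots,\lceil x_k\rceil)$. This proves the second assertion. The point $x_0=R$, $x_i=s_i^*-\frac14$ proves the first. Note also that $f(y)=y_m$ if $y_i+y_{k+i}\ge R+1$ for all $i\le k$, and $f(y)=0$ otherwise.

Put into $V$ the feasible points $(R,\dots,R,1)$ and $v^*=(s^*,(R+1)\mathbf 1-s^*,R,\dots,R)$. For each obstacle $[\alpha,\beta]$ put $(\alpha,(R+1)\mathbf 1-\beta,1,\dots,1,2)$ into $Z$.

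Call $(i,s)$, $1\le s<R$, a *break* if the $i$th side of an obstacle or of $\{s^*\}$ contains exactly one of $s,s+1$. There are at most $2k(|\mathcal B|+1)$ breaks. For each break add to $V$ the point with $v_i=s$, $v_{k+i}=R-s$ and other coordinates $R$; it has $f(v)=0$. Add to $Z$ the point with $z_i=s+1$, $z_{k+i}=R+1-s$, $z_m=2$ and other coordinates $1$; it has $X(z)=\emptyset$.

Points with $y_m=1$ are covered by $(R,\dots,R,1)$. Let $y_m\ge2$, and write $y_i^-=y_i$, $y_i^+=R+1-y_{k+i}$. If a break separates $y_i^-$ from $y_i^+$, one of its two points covers $y$. Otherwise either $y^-$ and $y^+$ lie in a common obstacle, whose point in $Z$ covers $y$, or $y^-=y^+=s^*$ and $y\le v^*$. Finally, $v^*$ is the only maximizer of $f$ on $V$. □

An evaluation of $\varphi$ gives no more than the answer to one *test*: is the nonempty box $X$ contained in an obstacle? We regard the return of $x$ as a last test, of the single point $(\lceil x_1\rceil,\dots,\lceil x_k\rceil)$. It remains to construct small families $\mathcal B$ for which a method with little memory is unlikely ever to test $\{s^*\}$.

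## 3. Basic Properties

Let $n$ and $M$ be powers of two and $R=nM^T$. A *label* on *axis* $i\le k$ is a pair $a=(i,j)$ with $1\le j\le n$. Let $I_0(a)$ be the $j$th of $n$ equal parts of $[1,R]$. For $0\le\tau<T$, let $I_{\tau+1}(a)$ be one of the $M$ equal parts of $I_\tau(a)$. Its index is the *digit* of $(a,\tau)$. All digits are uniform and independent.

A *pattern* is a set of labels on distinct axes, and a *word* is a pattern with $k$ labels. For a pattern $\sigma$, let $B_\tau(\sigma)$ be the box with sides $I_\tau(a)$, $a\in\sigma$, and full sides on the other axes. If $w$ is a word, $B_T(w)$ is a single point.

A *scheme* consists of

- a graph $A$ on the axes, and a graph $H$ on the labels whose edges lie over edges of $A$;
- for each $\tau<T$, a family $F_\tau$ of *forbidden* patterns;
- for each $\tau<T$, a family $K_\tau$ of *keys* $(\sigma,a)$, where $\sigma$ is a pattern and $a\in\sigma$.

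A word is *admissible* if its labels are adjacent in $H$ whenever their axes are adjacent in $A$. An admissible word containing no forbidden pattern is a *survivor*. We require:

**(K)** If an admissible word $w$ contains no member of $F_0\cup\dots\cup F_\tau$, then for every $a\in w$ there is a key $(\sigma,a)\in K_\tau$ with $\sigma\subset w$.

The scheme and the digits define four kinds of obstacles.

- **(O1)** For each edge $ii'$ of $A$, $i<i'$, each label $a$ on axis $i$, and each maximal run of consecutive labels on axis $i'$ not adjacent to $a$: the union of the boxes $B_0(\{a,a'\})$ over the labels $a'$ of the run.
- **(O2)** The boxes $B_\tau(\sigma)$, $\sigma\in F_\tau$.
- **(O3)** For $(\sigma,a)\in K_\tau$: the at most two boxes that remain of $B_\tau(\sigma)$ when $I_{\tau+1}(a)$ is removed from the side $I_\tau(a)$.
- **(O4)** The points $B_T(w)$, where $w$ is a survivor.

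Writing $e(\cdot)$ for the number of edges, we have

$$|\mathcal B|\le k^2n+e(H)+\sum_\tau\big(|F_\tau|+2|K_\tau|\big)+\#\{\text{survivors}\}. \tag{2}$$

LEMMA 1. *The points outside the obstacles (O1)–(O3) are exactly the points (O4).*

*Proof.* A point lies in $B_0(w)$ for a unique word $w$, and it avoids (O1) exactly when $w$ is admissible. Suppose that it avoids (O1)–(O3) and lies in $B_\tau(w)$, $\tau<T$. By (O2), $w$ contains no member of $F_0\cup\dots\cup F_\tau$. By (K) and (O3), the point lies in $B_{\tau+1}(w)$. By induction it is $B_T(w)$, and $w$ is a survivor.

Conversely, $B_T(w)\subset B_\tau(\sigma)$ implies $\sigma\subset w$. Hence the point of a survivor avoids (O2) and (O3). □

The *closed problem* has all these obstacles. The *problem opened at a survivor* $w^*$ lacks only $B_T(w^*)$, and Proposition 1 applies to it. The two problems give different answers only to the test $B_T(w^*)$.

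A test $X$ *shows* a pattern $\sigma$ *at depth* $\tau$ if $X\subset B_\tau(\sigma)$. In the closed problem the answer to $X$ is positive exactly in the following cases:

- $X$ lies in an obstacle (O1);
- $X$ shows at some depth $\tau$ a member of $F_\tau$;
- $X$ shows at depth $\tau$ the pattern of a key $(\sigma,a)\in K_\tau$, and its side on the axis of $a$ misses $I_{\tau+1}(a)$;
- $X$ shows a word at depth $T$.

We call this the *answer rule*. In particular, the answer depends on $F_\tau$ and $K_\tau$ only through the patterns shown at depth $\tau$.

A *strategy* is a deterministic adaptive sequence of at most $t$ tests, with no memory bound. It *guesses* $(a,\tau)$ if some test shows $a$ at depth $\tau+1$, although neither this test nor an earlier one shows at depth $\tau$ a pattern $\sigma$ with $(\sigma,a)\in K_\tau$.

LEMMA 2. *Let $M\ge3kTt$ and let $\xi$ be a positive integer. For a fixed scheme, a strategy applied to the closed problem guesses $\xi$ or more pairs with probability at most $2^{-\xi}$.*

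*Proof.* We reveal the digits on demand. Process each test in the order $\tau=0,\dots,T-1$. On reaching $\tau$ we know the labels shown at depth $\tau$ and their intervals $I_\tau$. Reveal the digit of $(a,\tau)$ if a key for $a$ in $K_\tau$ is shown. For any other shown label whose digit is still unknown, at most one of the $M$ parts of $I_\tau(a)$ contains the side of the test. Check whether that part is $I_{\tau+1}(a)$, and reveal nothing more. By the answer rule, this information determines the answer.

There are at most $kTt$ checks. Each succeeds with conditional probability at most $1/(M-t)\le1/(2kTt)$, and each guess requires its own successful check. The probability of $\xi$ successes is at most $\binom{kTt}{\xi}(2kTt)^{-\xi}\le2^{-\xi}$. □

The next proposition is the only place where the memory bound is used. Let $k$ be fixed, let $n\to\infty$, and let the scheme be random and independent of the digits. Choose uniformly a label of axis 1 among those that occur in survivors, and let $w^*$ be the lexicographically first survivor containing it.

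Fix depths $0=\tau_0<\dots<\tau_P=T$ and sets of axes $J_0,\dots,J_P$ with $1\in J_P$. For a sequence of tests, let $U_\ell$ be the set of labels on the axes $J_\ell$ that it shows at depth $\tau_\ell$.

PROPOSITION 2. *Let $u\ge k$, $h\ge2u$ and $\xi\ge S+\log_2(nPt)$. Assume the following.*

*(a) Outside an event of probability $o(1)$ depending only on $H$, for every strategy and every $\ell<P$, the conditional probability given $H$ that some initial segment of the run on the closed problem has $|U_\ell|\le h$ and $|U_{\ell+1}|\ge u$ is at most $2^{1-\xi}$.*

*(b) With probability $1-o(1)$, at least $\nu$ labels of axis 1 occur in survivors.*

*(c) $u=o(\nu)$ and $t=o(\nu\lfloor h/2u\rfloor^P)$.*

*Then an $S$-bit method applied to the problem opened at $w^*$ tests $B_T(w^*)$ within $t$ steps with probability $o(1)$, uniformly over all methods.*

*Proof.* Fix the seed and run the method on the closed problem for at most $t$ steps. Each step number and memory content define a strategy, so there are at most $t2^S$ such strategies. We have $t2^SP\,2^{1-\xi}\le2/n$. Hence, by (a), with probability $1-o(1)$ *every* block of consecutive steps satisfies

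$$|U_{\ell+1}|\ge u\ \Longrightarrow\ |U_\ell|>h\qquad(0\le \ell<P).$$

Cut a block with $|U_\ell|>h$ into sub-blocks, ending each as soon as its own set $U_\ell$ has at least $u$ labels. A test shows at most $k\le u$ labels, so each sub-block has fewer than $2u$, and an unfinished last one has fewer than $u$. Thus at least $\lfloor h/2u\rfloor$ sub-blocks are finished.

A block with $|U_0|\ge u$ has at least $u/k$ steps. By induction, a block with $|U_P|\ge u$ has at least $(u/k)\lfloor h/2u\rfloor^P$ steps. Cutting the whole run in the same way, we get for it

$$|U_P|\le u+2kt\lfloor h/2u\rfloor^{-P}=o(\nu).$$

The closed run does not depend on the choice of $w^*$. By (b), the label of $w^*$ on axis 1 belongs to $U_P$ with probability $o(1)$. If it does not, the runs on the two problems coincide and neither tests $B_T(w^*)$. □

## 4. Sparse Graphs over an Expanding Complex

To obtain an exponent of order $k$, we need $h/u$ exponential in $k$ over order $\log n$ stages. At the same time the keys must have bounded size, or (2) becomes too large. This section shows how to meet both requirements.

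Put $q=2^{10}$, $d=2(q^2+q+1)$ and $\bar d=d/2+1$. We use two published results.

- For all large $j$ there is a connected two-dimensional simplicial complex with $k=|\mathrm{PGL}_3(\mathbb F_{q^j})|$ vertices, covered by the building of $\mathrm{PGL}_3(\mathbb F_q((y)))$ [7, Theorem 1.1]. Thus each vertex link is the incidence graph of the projective plane of order $q$. The Ramanujan property is not needed.
- If all vertex links of a connected pure two-dimensional complex are connected and have normalized second eigenvalue at most $\lambda<1/2$, then its graph, with edges weighted by the number of triangles containing them, has normalized second eigenvalue at most $\lambda/(1-\lambda)$ [10].

Consecutive values of $k$ have bounded ratio. Let $A$ be the graph of such a complex. It is $d$-regular, and every edge lies in $q+1$ triangles of the complex. Each link is $(q+1)$-regular with second eigenvalue $\sqrt q$. So both the links and $A$ have normalized second eigenvalue below $1/30$.

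By the usual spectral bound for cuts, in either graph a set containing a fraction $\alpha$ of the vertices is left by at least

$$\tfrac{29}{30}\,\alpha(1-\alpha)\times(\text{degree})\times(\text{number of vertices}) \tag{3}$$

edges. In particular, a set $I$ of axes satisfies

$$e(I)\le d|I|/30\qquad\text{if } |I|\le k/30. \tag{4}$$

Let $H$ be a graph of labels over $A$. A *star at* a label $a$ on axis $i$ is a pattern consisting of $a$ and one label on each axis adjacent to $i$, such that any two of its labels on adjacent axes are adjacent in $H$. For a set $W$ of labels put

$$\Gamma(W)=\{a\in W\mid W\text{ contains a star at }a\}.$$

An admissible word $w$ has $\Gamma(w)=w$. We first show that a sparse set shrinks under $\Gamma$, unless a noticeable part of it lies in large strongly connected pieces. A strong component of a directed graph is called *large* if it has more than $k/30$ vertices.

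PROPOSITION 3. *There is an absolute constant $\eta\in(0,\frac12]$ with the following property. Suppose that $e(W)\le(d/2+\eta)|W|$ and that the subgraph $H[W]$ is oriented with all out-degrees at most $\bar d$. If $\chi$ labels lie in large strong components, then*

$$|\Gamma(W)|\le(1-\eta)|W|+\chi/\eta .$$

*Proof.* The claim is trivial if $\chi>\eta|W|$. Assume that $\chi\le\eta|W|$ and $|\Gamma(W)|>(1-\eta)|W|$. In this proof the constants in $O(\eta)$ depend only on the absolute constant $d$.

Call a label *plain* if it belongs to $\Gamma(W)$, has degree exactly $d$ in $H[W]$, and lies in no large component. Labels of $\Gamma(W)$ have degree at least $d$, and all degrees add up to at most $(d+2\eta)|W|$. So at most $(d+2)\eta|W|$ labels of $\Gamma(W)$ have degree above $d$, and at most $(d+4)\eta|W|$ labels are not plain. Subtracting the degrees of the plain labels from the total, we see that the other degrees add up to $O(\eta)|W|$. Hence the set $W'$ of plain labels having only plain neighbours has size $(1-O(\eta))|W|$.

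Call a triangle of $H[W]$ a *face* if its labels are plain and it lies over a triangle of the complex. The neighbours of a plain label are exactly the other labels of its star. Therefore an edge lies in at most $q+1$ faces, and a label in at most $(q+1)d/2$. With $\omega=(q+1)d|W|$, there are at most $\omega/6$ faces. At a label of $W'$, the faces correspond bijectively to the edges of the link.

A corner of a face is *mixed* if one of its two edges enters it and the other leaves it. Let $\alpha_ad$ be the out-degree of $a$. By (3) applied to the link, there are at least $\frac{29}{30}\alpha_a(1-\alpha_a)(q+1)d$ mixed corners at $a\in W'$. We have $1-\alpha_a\ge\frac12-\frac1d$. Since $e(W)\ge(1-\eta)d|W|/2$, we also have $\sum_{a\in W'}\alpha_a\ge(\frac12-O(\eta))|W|$. For small $\eta$, the number of mixed corners is thus at least

$$\tfrac{29}{30}\big(\tfrac12-\tfrac1d\big)\big(\tfrac12-O(\eta)\big)\,\omega\ \ge\ 0.24\,\omega .$$

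A cyclically oriented face has three mixed corners, and any other face has one. So there are at least $\frac12(0.24-\frac16)\omega>\omega/30$ cyclic faces. They use more than $d|W|/10$ edges. Each of these edges joins two plain labels of the same strong component.

On the other hand, let $C$ be the set of plain labels of one component, and let $c_i$ of them lie on axis $i$. Then $|C|\le k/30$. The edges of $C$ over an edge $ii'$ of $A$ form a matching, so by (4)

$$e(C)\le\sum_{ii'\in A}\min\{c_i,c_{i'}\}=\sum_{j\ge1}e(\{i\mid c_i\ge j\})\le d|C|/30 .$$

All components together contain at most $d|W|/30$ such edges, a contradiction. □

Fix this $\eta$ and define the absolute constants

$$\gamma=\frac2{d+\eta},\qquad \rho=1-\frac{\gamma d}2=\frac\eta{d+\eta},\qquad \delta=\frac\rho{4d},\qquad p=2^{-\bar d-2}.$$

Call $H$ *sparse* if $e(W)\le(d/2+\eta)|W|$ whenever $|W|\le n^\delta$. We now show that an adaptive search cannot collect many large components that pass a random filter.

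PROPOSITION 4. *Let $H$ be sparse, and let each label be green with probability $p$, independently. Suppose that a deterministic procedure adaptively inspects the colours of at most $h\le n^\delta/(2\bar d)$ labels. Then, with probability at least $1-2^{-\xi}$, every set $W$ of inspected green labels satisfies*

$$|\Gamma(W)|\le(1-\eta)|W|+\big(6\bar d\,2^{-k/30}h+\xi\big)/\eta .$$

*Proof.* We maintain a set $O$ of labels with revealed colours, containing all inspected labels, such that

$$e(O\cup Y)-e(O)\le\bar d\,|Y|\quad\text{whenever } Y\cap O=\emptyset,\ |O\cup Y|\le n^\delta. \tag{5}$$

By sparsity $O=\emptyset$ satisfies (5). When the procedure asks for a label outside $O$, add this label. Then keep adding sets $Y$ that violate (5) until none is left. The labels added form a *batch*. Only then reveal their colours.

After $j$ batches we have $e(O)\ge\bar d(|O|-j)$. Sparsity gives $(1-\eta)|O|\le\bar dj$, hence $|O|\le2\bar dj$. In particular, the first label of the next batch never takes $|O|$ above $n^\delta$.

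Let $O'$ be a batch and $O$ the set before it. Consider the edges of $H[O\cup O']$ with an end in $O'$. If a collection of these edges has $Y$ as its set of ends in $O'$, then by (5) it has at most $\bar d|Y|$ members. By Hall's theorem, each edge can be assigned to one of its ends in $O'$ so that no label receives more than $\bar d$ edges. Make such an assignment before the colours of $O'$ are revealed, and direct each edge away from its assigned end.

In this way $H[O]$ is oriented with out-degrees at most $\bar d$, and edges between batches point to the earlier batch. Every strong component therefore lies within one batch.

A batch $O'$ has at most $|O'|2^{\bar dj}$ strongly connected subsets of size $j$. Indeed, such a subset can be recovered from one of its labels by a search along out-edges, using one bit per edge to say whether its head belongs to the subset.

Let $\chi(O')$ be the number of labels in large strong components of the green part of $O'$. These components form a family of disjoint, green, strongly connected sets. Summing over all families of disjoint strongly connected sets $C\subset O'$ with $|C|>k/30$, we obtain, conditionally on the past,

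$$\mathbb E\,2^{\chi(O')}\le\prod_C\big(1+(2p)^{|C|}\big)\le\exp\Big(|O'|\sum_{j>k/30}2^{-j}\Big)\le2^{\,3|O'|2^{-k/30}}.$$

Thus, if $\chi$ is the sum of $\chi(O')$ over the batches so far, then $2^{\chi-3|O|2^{-k/30}}$ is a supermartingale starting at 1. By Markov's inequality, at the end $\chi\le6\bar d\,2^{-k/30}h+\xi$ with probability at least $1-2^{-\xi}$.

A large component of $H[W]$ lies in a large component of the green part of $O$. Proposition 3 now gives the claim. □

It remains to see that sparsity is compatible with the presence of survivors. Join each pair of labels on adjacent axes with probability $n^{-\gamma}$, independently. Let $P$ be the largest integer for which

$$\mu:=n^{\rho k}p^{Pk}\ge n^{1/4}.$$

For $k\ge1/\rho$ and large $n$,

$$\frac{\rho\log_2n}{2(\bar d+2)}\le P\le\log_2n. \tag{6}$$

Take $P$ independent colourings, numbered $0,\dots,P-1$, each as in Proposition 4 and independent of $H$.

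LEMMA 3. *Let $k\ge1/\rho$ be fixed and $n\to\infty$. With probability $1-o(1)$ the graph $H$ is sparse, and the admissible words that are entirely green in all $P$ colourings are pairwise disjoint and number between $\mu/2$ and $2\mu$.*

*Proof.* Put $\beta=d/2+\eta$, so that $\gamma\beta=1+\rho$ and $\beta\le d$. For $j\le n^\delta$ we have $j^2n^{-\gamma}\le1$. The probability that $H$ is not sparse is at most

$$\sum_{1\le j\le n^\delta}(kn)^j(j^2n^{-\gamma})^{\beta j}\le\sum_{j\ge1}(kn^{-\rho/2})^j=o(1).$$

The expected number of words in question is $n^kn^{-\gamma dk/2}p^{Pk}=\mu$, and $\mu<p^{-k}n^{1/4}$. Let $I$ be a nonempty proper set of axes. By (3) it is left by $\partial I\ge0.9d$ edges. The expected number of ordered pairs of such words that agree exactly on $I$ is at most $\mu^2/\mu_I$, where

$$\mu_I=(np^P)^{|I|}n^{-\gamma e(I)}=\mu^{|I|/k}n^{\gamma\,\partial I/2}\ge n^{3/4}.$$

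So the expected number of pairs of distinct intersecting words is $O(n^{-1/4})$. The events for disjoint words are independent. Hence the variance of the number of words is at most $\mu+o(1)$, and Chebyshev's inequality completes the proof. □

## 5. Lower Bounds

THEOREM 1. *There are absolute constants $\kappa>0$ and $m_0$ with the following property. Fix $m\ge m_0$. For all large $N$ there is a distribution of problems (1), with $\log R=O(\log^2N)$, such that:*

*(i) each problem has optimal value $R$ and a certificate of size at most $N$;*

*(ii) the probability that an $N^\kappa$-bit method returns a feasible point of value greater than 1 within $N^{\kappa m}$ steps tends to zero as $N\to\infty$, uniformly over all methods.*

*Proof.* Take the largest complex of Section 4 with $2k+1\le m$. Then $k$ is at least an absolute constant times $m$. Let $n$ be the largest power of two with $n^{d+2}\le N$. Take $H$, $P$ and the colourings as in Lemma 3, and put

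$$r=\lceil k/\eta\rceil,\qquad T=Pr,\qquad M=n^{k+1},\qquad \tau_\ell=\ell r .$$

Then $\log R=O(\log^2N)$. Let every $J_\ell$ consist of all axes.

For $\ell<P$, let $F_{\ell r}$ consist of the single labels that are not green in colouring $\ell$. The other $F_\tau$ are empty. For $\ell r\le\tau<(\ell+1)r$, let $K_\tau$ consist of the pairs $(\sigma,a)$ in which $\sigma$ is a star at $a$ that is entirely green in colouring $\ell$. Condition (K) holds, and the survivors are the words of Lemma 3.

There are at most $kn^{d+1}$ stars. On the event of Lemma 3, (2) therefore gives $|\mathcal B|=O(n^{d+1}\log n)$. By Proposition 1, the problem opened at $w^*$ then satisfies (i) for large $N$.

We apply Proposition 2 with

$$S=n^{\delta/2},\quad \xi=\lceil2S\rceil,\quad u=\lceil5\xi/\eta^2\rceil,\quad h=2u\lceil2^{k/40}\rceil,\quad t=\lceil2^{kP/40}\rceil,\quad \nu=\mu/2 .$$

Condition (b) follows from Lemma 3. Condition (c) holds because $\nu\ge n^{1/4}/2$ and $\delta<1/4$. By (6) we have $t\le n^k$. So for large $n$ we have $M\ge3kTt$, $\xi\ge S+\log_2(nPt)$ and $h\le n^\delta/(2\bar d)$.

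To verify (a), fix a sparse $H$, a strategy and $\ell<P$. Consider the longest initial segment of the run with $|U_\ell|\le h$. Let $W_\tau$ be the set of labels that it shows at depth $\tau$. These sets decrease with $\tau$, and $W_{\ell r}=U_\ell$.

Fix the digits and all colourings other than colouring $\ell$. By the answer rule, the segment can be carried out by inspecting colouring $\ell$ only on $U_\ell$. So the conclusion of Proposition 4 holds for all green subsets of $U_\ell$, except with probability $2^{-\xi}$. By Lemma 2, fewer than $\xi$ pairs are guessed, again except with probability $2^{-\xi}$.

Suppose that neither exception occurs, and let $\ell r\le\tau<(\ell+1)r$. If $a\in W_{\tau+1}$ and $(a,\tau)$ is not guessed, then $W_\tau$ contains a green star at $a$. Applying Proposition 4 to the green part of $W_\tau$ gives

$$|W_{\tau+1}|\le(1-\eta)|W_\tau|+\big(6\bar d\,2^{-k/30}h+\xi\big)/\eta+\xi .$$

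Iterating $r$ times, we find

$$|U_{\ell+1}|\le\big(e^{-k}+6\bar d\,\eta^{-2}2^{-k/30}\big)h+2\xi/\eta^2 .$$

The last term is less than $u/2$. Since $h\le4u\,2^{k/40}$, the first term is also less than $u/2$ once $k$ exceeds an absolute constant. This proves (a).

Condition the distribution on the event of Lemma 3, which changes probabilities by $o(1)$. By Propositions 1 and 2, an $S$-bit method returns a feasible point of value above 1 within $t$ steps with probability $o(1)$. Finally, $n\ge N^{1/(d+3)}$ for large $N$, and (6) gives $t\ge n^{\rho k/(80(\bar d+2))}$. Hence $S\ge N^\kappa$ and $t\ge N^{\kappa m}$ for an absolute $\kappa>0$. □

A simpler scheme gives a smaller exponent, but allows memory almost as large as the certificate.

THEOREM 2. *Fix an integer $P\ge1$, a dimension $m\ge2^{P+1}+1$, and numbers $0<\alpha<1/3$ and $0<\zeta<1$. For all large $N$ there is a distribution of problems (1), with $\log R=O(\log N)$, that satisfies (i), and satisfies (ii) for $N^{1-3\alpha}$-bit methods and $N^{1+\alpha(P-1)-\zeta}$ steps.*

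*Proof.* Put $k=2^P$, $T=P$, $\tau_\ell=\ell$ and $J_\ell=\{i\le k\mid i\equiv1 \bmod 2^\ell\}$. For $\ell<P$, the edges of $A$ of *level* $\ell$ join each $i\in J_{\ell+1}$ to $i+2^\ell$. The graph $A$ is a tree, and both ends of an edge of level $\ell$ lie in $J_\ell$.

Let $\Delta=N^\alpha$, and let $n$ be the largest power of two not exceeding $N^{1-\alpha}/\ln^3N$. Put each possible edge into $H$ with probability $\Delta/n$, and make each edge of $H$ green with probability $\ln^2n/\Delta$, all independently.

Let $F_\ell$ consist of the edges of $H$ of level $\ell$ that are not green. Let $K_\ell$ consist of the pairs $(\{a,a'\},a)$, where $\{a,a'\}$ is a green edge of level $\ell$ and $a$ lies on $J_{\ell+1}$, together with all pairs $(\{a\},a)$ where $a$ does not lie on $J_{\ell+1}$. Then (K) holds.

By Chernoff's bound, with probability $1-o(1)$ every label has, on each adjacent axis, at most $2\Delta$ neighbours and between $1$ and $2\ln^2n$ green edges. Since $A$ is a tree, every label of axis 1 then occurs in a survivor, and there are at most $n(2\ln^2n)^k$ survivors. So (b) holds with $\nu=n$, and (2) gives $|\mathcal B|=O(n\Delta)=o(N)$.

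Put

$$S=N^{1-3\alpha},\quad \xi=\lceil2S\rceil,\quad u=7\xi,\quad h=\lfloor n/\Delta\rfloor,\quad t=\lceil N^{1+\alpha(P-1)-\zeta}\rceil .$$

Let $M$ be the least power of two with $M\ge3kTt$. Then $\log R=O(\log N)$, and (c) holds because $h/u=N^{\alpha-o(1)}$.

The probability that some set of $j\le h$ labels spans more than $j\ln n$ edges is at most $\sum_{j\ge1}(kn)^j(2/\ln n)^{j\ln n}=o(1)$. Fix an $H$ with no such set, and fix the digits and the colours of the levels other than $\ell$. By the answer rule, the longest initial segment with $|U_\ell|\le h$ inspects the colours of at most $h\ln n$ edges of level $\ell$. The number of green edges found is dominated by a binomial variable of mean at most $n\ln^3n/\Delta^2\le\xi$. It is therefore less than $6\xi$, except with probability $2^{-\xi}$.

Each label of $U_{\ell+1}$ is guessed or is the end on $J_{\ell+1}$ of one of these green edges. Together with Lemma 2 this proves (a). We conclude as in Theorem 1. □

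## 6. Solution Method

We now show that the exponent in Theorem 1 has the right order. The method below keeps a list of bounded length, and restarts from an empty list in each cell of an adaptively chosen subdivision.

Put $b=1+\log_2R$. A *dyadic interval* is one obtained from $[1,R]$ by repeated halving, and a *dyadic box* is a product of $m$ dyadic intervals. Each integer of $[1,R]$ lies in $b$ dyadic intervals, and each interval is a union of at most $2b$ of them.

Fix a target value $\lambda$. To *examine* a box $[y',y'']$ means to compute $\varphi(y')$, $\varphi(y'')$ and $f(y'')$. If $y''$ is feasible and $f(y'')\ge\lambda$, the whole search for this target is interrupted and $y''$ is *found*. The box is *void* if $\varphi(y')>1$ or $f(y'')<\lambda$.

Given positive integers $L$ and $\beta$, define a procedure CLEAR$(I_1,\dots,I_j)$ on dyadic intervals as follows.

*Case $j=m$.* Start with an empty list. Repeat at most $L(2b)^m$ times: take the first point of $I_1\times\dots\times I_m$ outside the listed boxes, examine the $b^m$ dyadic boxes containing it, and list those that are void. Succeed as soon as $I_1\times\dots\times I_m$ is covered, and fail if the repetitions run out. In both cases erase the list.

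*Case $0\le j<m$.* Set $s=1$. Repeat at most $\beta$ times: call CLEAR$(I_1,\dots,I_j,I)$ for each dyadic $I\ni s$, fail if all these calls fail, and otherwise move $s$ just beyond the longest successful $I$. Succeed as soon as $s>R$, and fail if the repetitions run out.

ALGORITHM. *Initialization.* Choose $L\ge1$ and set $\beta=1$.

*Step 1.* Set $\lambda_-=1$ and $\lambda_+=R+1$.

*Step 2.* While $\lambda_+-\lambda_->1$, run CLEAR$()$ with target $\lambda=(\lambda_-+\lambda_+)/2$. If it succeeds, set $\lambda_+=\lambda$. If it fails or finds a point, set $\lambda_-=\lambda$.

*Step 3.* Run CLEAR$()$ with target $\lambda_-$. If a point is found, return it. Otherwise double $\beta$ and go to Step 1.

THEOREM 3. *If (DQ) has a certificate of size $N$, the Algorithm returns an optimal solution of (DQ) after*

$$O\big(L(1+N/L)^m\,b^{4m+1}\big)$$

*evaluations of $\varphi$ and $f$. It stores $O(Lb^{2m+1})$ bits between evaluations, and it does not need to know $N$.*

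*Proof.* If CLEAR$()$ succeeds, then $\Lambda$ is covered by void boxes, so $f^*<\lambda$. Hence $f^*<\lambda_+$ at all times, and a point returned in Step 3 is optimal.

We claim that CLEAR$()$ cannot fail when $\lambda\ge f^*$ and $\beta\ge\beta_0:=2b(1+mN/L)$. Assume that no point is found. The certificate covers $\Lambda$ by $N$ orthants $\{y\ge z\}$ and $\{y\le v\}$. Every examined box contained in one of them is void. This is clear for $z\in Z$ and for $f(v)<f^*$. If $v$ is feasible, so is the upper corner $y''$ of the box, and $f(y'')<\lambda$ because $y''$ was not found.

Each orthant has one boundary position on each axis. Sort these $N$ positions, with multiplicities, and cut the axis at every $\lceil L/m\rceil$th position. This gives at most $1+mN/L$ *slabs* per axis, each with fewer than $L/m$ positions in its interior.

Suppose that each of $I_1,\dots,I_m$ lies in a slab. All but fewer than $L$ orthants either contain or miss $I_1\times\dots\times I_m$. So this box is covered by at most $L$ orthants, which split into at most $L(2b)^m$ dyadic boxes. Every repetition in the case $j=m$ lists a new one of these boxes. Hence CLEAR$(I_1,\dots,I_m)$ succeeds.

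Now split the slabs of each axis into at most $\beta_0$ dyadic pieces in all. By downward induction on $j$, CLEAR$(I_1,\dots,I_j)$ succeeds whenever each argument lies in a slab, since every repetition moves $s$ beyond the piece that contains it. The case $j=0$ is the claim.

For $\beta\ge\beta_0$, CLEAR$()$ thus succeeds exactly when $\lambda>f^*$. Step 2 ends with $\lambda_-=f^*$. The run in Step 3 can neither fail nor succeed, so it finds a point. The Algorithm therefore stops with $\beta<2\beta_0$.

One run makes at most $3(\beta b)^mL(2b^2)^m$ evaluations, and there are $b$ runs for each value of $\beta$. Summing over $\beta$ gives the first bound. The list holds at most $L(2b^2)^m$ boxes of $O(b)$ bits each. The recursion and the counters take $O(b+\log L)$ further bits, since $N\le2R^m$. □

COROLLARY 1. *Fix $m\ge m_0$, and consider problems with a certificate of size at most $N$ and $\log R\le\log^3N$, where $N\to\infty$. With $N^{1+o(1)}$ bits they can be solved in $N^{1+o(1)}$ evaluations. For each fixed $s\in(0,\kappa]$, the least worst-case number of evaluations with $N^s$ bits and success probability $2/3$ lies between $N^{\kappa m}-1$ and $N^{m+o(1)}$.*

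*Proof.* Apply Theorem 3 with $L=N$ and with $L=1$, and use Theorem 1. □

## 7. Discussion

(1) An implementation of the restart algorithm of [15] that stores $L$ vertices, and holds all numbers to $B$ bits, is an $O(LB)$-bit method on problem (1). If $LB=o(N^\kappa)$, Theorem 1 applies to it whatever the restart rule. Better vertex selection, compressed lists and reoptimization of the subproblems cannot remove the bound, because all computation between evaluations is already free.

(2) The hardness is not caused by an isolated feasible point. The optimal solution in Proposition 1 remains feasible when every $g_i$ is increased by a quarter of the mesh.

Nor is it caused by the discontinuity of $\varphi$. Extend $\psi$ to $\{0,\dots,R\}^m$ by the value 0 at the origin and 1 at the other new points. Interpolate multilinearly, and truncate arguments at $R$. The resulting function is continuous and increasing, and it gives (1) the same feasible set and the same certificates. One evaluation of it can be simulated by $2^m$ tests and $2^m$ extra bits. The parameters in Section 5 absorb these constants, so Theorems 1 and 2 also hold for continuous $\varphi$.

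(3) Theorems 2 and 3 locate a threshold. For $\log R=N^{o(1)}$, a number of evaluations polynomial in $N$, of degree independent of $m$, is attainable with $N^{1+o(1)}$ bits. It is not attainable with $N^s$ bits for any fixed $s<1$. The effect begins within the range of the experiments in [15]: for $m=9$, a memory of $N^s$ bits already forces $N^{1+(1-s)/3-o(1)}$ evaluations in the worst case.

(4) The results are asymptotic. The constant $\kappa$ obtained here is very small and $m_0$ is very large. The lower bounds concern general increasing functions given by an oracle, and say nothing about an explicit constraint such as $\prod_i g_i(x)\le1$. For memory $N^s$ with $\kappa<s<1$, we know only that the optimal exponent lies between order $(1-s)\log m$ and $1+(1-s)(m-1)$.

## 8. Conclusion

For optimization under a black-box monotonic constraint, the storage problem met by polyblock methods belongs to the problem itself. In every sufficiently large fixed dimension, the same instances can be solved with a number of evaluations almost linear in the certificate size $N$ when memory is ample, and require $N^{\Theta(m)}$ evaluations when memory is a small power of $N$. Suitably organized restarts attain this order. Whether the exponent remains linear in $m$ for every memory size $N^s$, $s<1$, is left open.

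## References

1. Abo Khamis, M., Ngo, H.Q., Ré, C. and Rudra, A. (2016), Joins via geometric resolutions: worst case and beyond, *ACM Transactions on Database Systems* 41(4). arXiv:1404.0703.
2. Blanchard, M. (2024), Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
3. Borodin, A. and Cook, S. (1982), A time-space tradeoff for sorting on a general sequential model of computation, *SIAM Journal on Computing* 11: 287–297.
4. Dwork, C., Naor, M. and Wee, H. (2005), Pebbling and proofs of work, *CRYPTO 2005*, Lecture Notes in Computer Science 3621, 37–54.
5. Edmonds, J., Poon, C.K. and Achlioptas, D. (1999), Tight lower bounds for st-connectivity on the NNJAG model, *SIAM Journal on Computing* 28: 2257–2284.
6. Hao, Z., Huang, Z. and Liu, Q. (2026), On the need for (quantum) memory with short outputs. arXiv:2602.23763.
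7. Lubotzky, A., Samuels, B. and Vishne, U. (2005), Explicit constructions of Ramanujan complexes of type $\tilde A_d$, *European Journal of Combinatorics* 26: 965–993. arXiv:math/0406217.
8. Marsden, A., Sharan, V., Sidford, A. and Valiant, G. (2022), Efficient convex optimization requires superlinear memory, *Proceedings of the 35th Conference on Learning Theory*.
9. Menart, M., Nikolov, A. and Shamir, O. (2026), Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
10. Oppenheim, I. (2018), Local spectral expansion approach to high dimensional expanders, Part I: descent of spectral gaps, *Discrete and Computational Geometry* 59: 293–330.
11. Rashwan, A. (2026), Refined outer-approximation algorithms for monotonic optimisation. arXiv:2608.13694.
12. Rubinov, A., Tuy, H. and Mays, H. (2001), An algorithm for monotonic global optimization problems, *Optimization* 49: 205–221.
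13. Shelah, S. and Spencer, J. (1988), Zero-one laws for sparse random graphs, *Journal of the American Mathematical Society* 1: 97–115.
14. Tuy, H. (2000), Monotonic optimization: problems and solution approaches, *SIAM Journal on Optimization* 11: 464–494.
15. Tuy, H. and Luc, L.T. (2000), A new approach to optimization under monotonic constraint, *Journal of Global Optimization* 18: 1–15.
16. Yamakawa, T. and Zhandry, M. (2024), Verifiable quantum advantage without structure, *Journal of the ACM* 71(3).
17. Yu, J. and Blanchard, M. (2026), Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
18. Żuk, A. (2003), Property (T) and Kazhdan constants for discrete groups, *Geometric and Functional Analysis* 13: 643–670.
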